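# The Computational Cost of Risk Aversion in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender spreads $m$ resources over $n$ targets, faces an attacker drawn from $p$ quantal response types, and minimizes a risk measure of its loss. We ask how the time needed to reach additive error $\varepsilon$ depends on that risk measure. We assume that the only constraint is the resource constraint, that the defender's payoffs span at most one unit, and that each attacker's rationality times its payoff range is at most $\lambda$, where $\lambda\ge1$.

We obtain three results. 1) A randomized scheme approximates the whole loss distribution, in time polynomial in both $n$ and $p$ for fixed $\lambda$ and accuracy. 2) Under the randomized Satisfiability Hypothesis, its error on tail probabilities is nearly the best possible. 3) Consider any efficiently computable, law-invariant coherent risk measure that assigns risk $\theta^{a+o(1)}$, with $a>0$, to a unit loss of probability $\theta\to0$. Under the same hypothesis, and up to polynomial factors, the optimal running time is $2^{T^{1\pm o(1)}}$, where $T=e^\lambda\varepsilon^{-\max\{1,\,2/(1+2a)\}}$. Within this class, risk aversion leaves the exponent unchanged exactly when $a\ge1/2$. We also find the exponents of the entropic risk and of Conditional Value at Risk.

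**Keywords** Stackelberg Security Games, Risk Averse Optimization, Quantal Response, Approximation Schemes, Lower Bounds

## 1 Introduction

This work studies how fast any algorithm can be for a family of risk averse fractional problems that arise in security planning. In a Stackelberg security game, a defender commits to the frequency with which each target is patrolled. An attacker sees these frequencies and picks a target. Under the Quantal Response (QR) model [14], an attacker of type $l$ picks target $i$ with probability proportional to $e^{\lambda^lU_i^l}$, where $U_i^l$ is its expected utility and $\lambda^l$ its rationality.

Yang, Ordóñez and Tambe [20] solved the risk neutral problem with one attacker type. Chicoisne and Ordóñez added an entropic risk objective [7] and then several types [8]. Their two formulations for several types, MINR and CELL, reach error $O(1/K)$ with $(n+p)\lceil\log_2K\rceil$ binary variables. The resulting worst case time bound is exponential in $n+p$. They close by announcing that Value at Risk (VaR), Conditional Value at Risk (CVaR) and upper semideviations lead to problems of the same structure.

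We show that these problems nevertheless differ in complexity. Let $h(\theta)$ be the risk of losing one unit with probability $\theta$. Under the assumptions in the abstract, the optimal time for error $\varepsilon$ is essentially exponential in $e^\lambda\varepsilon^{-c}$, with $c$ as in Table 1. For instance, adding the usual upper semideviation to the mean keeps $c=1$, while adding the semideviation of order four raises it to $4/3$.

| Risk measure | $h(\theta)$ | Exponent $c$ |
|---|---|---|
| Law-invariant coherent, $a>0$ | $\theta^{a+o(1)}$ | $\max\{1,2/(1+2a)\}$ |
| Expected loss | $\theta$ | $1$ |
| Mean plus upper semideviation of order $q$ | $\theta+(1-\theta)\theta^{1/q}$ | $\max\{1,2q/(q+2)\}$ |
| CVaR at a fixed tail level $\tau$ | $\min\{1,\theta/\tau\}$ | $1$ |
| Entropic risk with fixed $\alpha$ | $\alpha\ln(1+\theta(e^{1/\alpha}-1))$ | $1$ |
| CVaR with $\tau=\varepsilon^b$, or entropic risk with $e^{-1/\alpha}=\varepsilon^b$ | as above | $\min\{1+b/2,\,2\}$ |

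Table 1: Optimal exponents under the resource constraint. The lower bounds assume the randomized Satisfiability Hypothesis.

Every row comes from one function,
$$\Delta_s(\theta):=\min\{\sqrt\theta/s,\ \theta/\sqrt s\}.$$
In time roughly exponential in $e^\lambda s$, a tail probability $\theta$ can be matched within $\Delta_s(\theta)$, and essentially no better. The intuition is that a tail probability is an average of ratios. In that time we can learn each denominator with relative error $1/\sqrt s$, and each numerator with relative error $\min\{1,1/\sqrt{s\theta}\}$. Linear programming removes the first order effect of both errors, and their product remains. Our lower bound hides a Max-Cut instance in that product.

Several other works are close to ours. Bose, Sinha and Mai [5] give mixed integer methods for distributionally robust games with several QR types. Further approximation guarantees for mixtures of QR attackers are due to Pham et al., which we know through the account in [21]. For assortments under logit mixtures, Désir, Goyal and Zhang [9] give an approximation scheme for a constant number of types and prove hardness in general. Pham and Mai [17] give a scheme for pricing under such mixtures. Sinha [18] proves NP-hardness of approximation in a different Stackelberg model, where the follower optimizes a convex risk measure. We know of no earlier result that determines how the complexity of such a game depends on the risk measure.

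Our algorithm builds on exhaustive sampling [3], digit by digit rounding [13] and the Gram–Schmidt walk [4]. Our reduction flattens a vector with random signs and a Hadamard matrix, as in [1]. It then tests a Euclidean norm through absolute values, an idea used for hardness in [6].

Section 2 fixes the notation. Section 3 gives the algorithm and Section 4 the matching construction. Section 5 derives Table 1, treats VaR, and shows that the algorithm cannot extend to general operational constraints unless P = NP. Section 6 concludes.

## 2 Notation and problem formulation

We write $[k]=\{1,\dots,k\}$, and $\operatorname{avg}$ for a uniform average.

### 2.1 The loss distribution

The defender chooses $x\in\mathcal X:=\{x\in[0,1]^n:\sum_ix_i\le m\}$. Type $l\in[p]$ occurs with probability $\pi^l$. If it attacks an unpatrolled target $i$, it receives $R_i^l\ge0$ and the defender receives $\bar P_i^l\le0$. If the target is patrolled, they receive $P_i^l\le0$ and $\bar R_i^l\ge0$. Let $U_i^l(t)=tP_i^l+(1-t)R_i^l$.

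For $\lambda\ge1$, a *$\lambda$-game* is an instance in which the defender's payoffs lie in an interval of length one and
$$\lambda^l\big(\max_iR_i^l-\min_iP_i^l\big)\le\lambda\qquad\forall l\in[p].$$
Put $\Lambda=e^\lambda$. The QR weights $w_i^l(t):=\exp(\lambda^l(U_i^l(t)-\min_jP_j^l))$ then lie in $[1,\Lambda]$.

All our risk measures commute with translations, so we shift the defender's losses into $[0,1]$. Let $A_i^l$ be the loss at an unpatrolled target and $B_i^l$ the loss at a patrolled one. The random loss $Y_x$ has tail
$$\mathbb P(Y_x>t)=\sum_l\pi^l\,\frac{\sum_iw_i^l(x_i)\big[(1-x_i)\mathbf 1\{A_i^l>t\}+x_i\mathbf 1\{B_i^l>t\}\big]}{\sum_iw_i^l(x_i)}.\tag{1}$$

For $s\ge1$, the function $\Delta_s$ is concave, nondecreasing and 1-Lipschitz on $[0,1]$, and $\theta/s\le\Delta_s(\theta)\le\theta$. It equals $\theta/\sqrt s$ for $\theta\le1/s$ and $\sqrt\theta/s$ otherwise.

### 2.2 Risk measures

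A strategy $x$ is *$\varepsilon$-optimal* for $\rho$ if $\rho(Y_x)\le\inf_{x'\in\mathcal X}\rho(Y_{x'})+\varepsilon$. We assume that $\rho$ can be evaluated on a finite distribution in time polynomial in its description and the inverse of the precision. We let $h(\theta)$ be the value of $\rho$ on a Bernoulli variable of mean $\theta$.

A risk measure on the bounded variables of an atomless probability space is *coherent* if it is monotone, subadditive, positively homogeneous and commutes with translations. If it is also law-invariant, Kusuoka's representation [11,12] gives
$$\rho(Y)=\sup_{\varphi\in\mathcal F}\int_0^1\varphi(\mathbb P(Y>t))\,dt\qquad\text{for }0\le Y\le1.\tag{2}$$
Here $\mathcal F$ is a family of concave nondecreasing functions with $\varphi(0)=0$ and $\varphi=1$ on $[1,\infty)$. Hence $h=\sup_{\mathcal F}\varphi$ is nondecreasing, $h(\theta)/\theta$ is nonincreasing, and $h(\theta)\ge\theta$. The *index* of $\rho$ is $a=\lim_{\theta\to0}\ln h(\theta)/\ln\theta$, when this limit exists.

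### 2.3 Two known results

**Proposition 1** [4] *Given vectors $v_1,\dots,v_N$ of Euclidean norm at most one, a randomized polynomial time algorithm finds signs $\chi_i\in\{\pm1\}$ such that $\mathbb E\exp\langle y,\sum_i\chi_iv_i\rangle\le\exp(20\|y\|_2^2)$ for every vector $y$.*

The *randomized Satisfiability Hypothesis* (rSH) states that, for every $\delta>0$, no bounded error algorithm decides CNF formulas of length $N$ in time $O(2^{N^{1-\delta}})$ [15,19]. It is consistent with the recent refutations of the Exponential Time Hypothesis; see [15].

In the problem GapCut we are given a number $\gamma\in[0,1]$ and a multigraph of maximum degree $d$. In a yes-instance, some cut contains at least a fraction $\gamma+2\delta_0$ of the edges. In a no-instance, no cut contains more than a fraction $\gamma$. Dinur's nearly linear PCP theorem, followed by the linear size reductions of Papadimitriou and Yannakakis, gives the next result.

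**Proposition 2** [10,16] *For some constants $d$ and $\delta_0\in(0,1)$, 3SAT instances of size $N$ reduce in polynomial time to GapCut instances with $N(\log N)^{O(1)}$ edges. Thus GapCut is NP-hard. Under rSH, it has no randomized $2^{O(E^{1-\delta})}$ time algorithm on $E$ edges, for any $\delta>0$.*

## 3 Solution method

The algorithm does not use the risk measure. It builds a list that nearly dominates the loss distribution of any given strategy.

**Proposition 3** *Consider a $\lambda$-game, an integer $s\ge2$ and $\theta_0\in(0,1/2]$. Let $L=\lceil\lambda+\ln(s/\theta_0)\rceil$. A randomized algorithm outputs a list of points of $\mathcal X$ in time $\exp(O(\Lambda sL^6))$ times a polynomial in the input size. For each fixed $x^*\in\mathcal X$, with probability at least $3/4$ the list contains an $x$ such that*
$$\mathbb P(Y_x>j/s)\le\mathbb P(Y_{x^*}>j/s)+\Delta_s\big(\mathbb P(Y_{x^*}>j/s)\big)+\theta_0,\qquad j=0,\dots,s-1.$$

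It suffices to obtain error $O(\Delta_s+\theta_0)$. Indeed, multiplying $s$ by an integer $C$ only adds thresholds and divides $\Delta_s$ by at least $\sqrt C$, and we may divide $\theta_0$ by a constant. We take $1/\theta_0$ to be an integer.

Let $K=\lceil\lambda/\theta_0\rceil$. Rounding $x^*$ down to multiples of $1/K$ changes (1) by $O(\theta_0)$, so we assume that $x^*$ lies on this grid. Replacing the weights at grid points by nearby rationals in $[1,\Lambda]$ costs the same. Set
$$\beta=1/\lceil2\sqrt s\rceil,\qquad\mu=1/(sL^4),\qquad q=\lceil C\Lambda sL^4\rceil,$$
where $C$ is a large absolute constant. If $n<q$, we list all feasible grid points. From now on $n\ge q$.

### 3.1 Linearizing a ratio

**Proposition 4** *Let $0\le N\le D$, $D>0$ and $r=N/D$.*

*1. For $\hat r\in[0,1]$ and $\hat D>0$, put $e=(N-\hat rD)/\hat D$ and $v=D/\hat D-1$. Then*
$$r=\hat r+e-(r-\hat r)v,\qquad|(r-\hat r)v|\le2\beta|e|+2(|v|-\beta)_+.\tag{3}$$

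*2. Let $0\le N'\le D'$, $r'=N'/D'$ and $D,D'\ge n$. Call the two pairs* close *if $|\sqrt N-\sqrt{N'}|$ and $|\sqrt D-\sqrt{D'}|$ are at most $\beta\sqrt n/3$. Close pairs satisfy, in either order,*
$$|D/D'-1|\le\beta,\qquad|r-r'|\le2\beta\sqrt r+\beta^2.\tag{4}$$

*Proof* The identity follows from $e=(r-\hat r)(1+v)$. Put $X=|(r-\hat r)v|$. Since $|r-\hat r|\le\min\{1,|e|+X\}$, we have $X\le\beta(|e|+X)+(|v|-\beta)_+$. As $\beta\le1/2$, this proves (3).

For close pairs, $|\sqrt{D/D'}-1|\le\beta/3$, which gives the first bound in (4). Moreover,
$$|\sqrt{r'}-\sqrt r|=\frac{|\sqrt{N'}-\sqrt N+\sqrt r(\sqrt D-\sqrt{D'})|}{\sqrt{D'}}\le\beta,$$
which gives the second. □

### 3.2 A linear program for each guess

An *atom* is a pair $(i,t)$ of a target and a grid value. A *fractional strategy* is a vector $z\ge0$ on the atoms with $\sum_tz_{it}=1$ for each $i$ and $\sum_{i,t}tz_{it}\le m$. Feasible grid points are the integral fractional strategies. For a function $f$ on atoms, put $f(z)=\sum_{i,t}z_{it}f(i,t)$. Define
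$$D^l(i,t)=w_i^l(t),\qquad N_j^l(i,t)=w_i^l(t)\big[(1-t)\mathbf 1\{A_i^l>j/s\}+t\mathbf 1\{B_i^l>j/s\}\big].$$
Let $r_j^l(z)=N_j^l(z)/D^l(z)$ and $S_j(z)=\sum_l\pi^lr_j^l(z)$. At a grid point, $S_j(x)=\mathbb P(Y_x>j/s)$.

The algorithm enumerates three pieces of information about $x^*$.

*A sample.* Draw $q$ targets independently and uniformly, and guess $x^*$ on them. Let $\hat N_j^l$ and $\hat D^l$ be $n/q$ times the sums of $N_j^l$ and $D^l$ over the resulting atoms.

*The tails.* Guess the least positive multiple $\sigma_j$ of $\theta_0$ with $\sigma_j\ge S_j(x^*)$. This sequence is nonincreasing. Its indices split into $O(L)$ intervals, called *bands*, on each of which it varies by at most a factor two.

*The heavy atoms.* Put $\bar a_j=\frac1n\sum_l\pi^lN_j^l$. Call an atom *heavy* if $\bar a_j(i,t)>\mu\sigma_j$ for some $j$. Guess which heavy atoms $x^*$ uses.

To count the last guesses, note that $\bar a_j$ is nonincreasing in $j$. A heavy atom therefore has $\bar a_j(i,t)>\mu\sigma_j/2$ at the first index of some band. Since $\bar a_j(x^*)\le\Lambda\sigma_j$, the point $x^*$ uses $O(\Lambda L/\mu)$ heavy atoms. Also $\bar a_j(i,t)\le\Lambda/n$, so heavy atoms exist only when $n\le\Lambda/(\mu\theta_0)=e^{O(L)}$. In total there are $\exp(O(\Lambda sL^6))$ guesses.

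Set $\hat r_j^l=\hat N_j^l/\hat D^l$ if $\sigma_j\ge1/s$, and $\hat r_j^l=0$ otherwise. Define $e_j^l(z)$ and $v^l(z)$ as in Proposition 4, from $N_j^l(z)$, $D^l(z)$, $\hat r_j^l$ and $\hat D^l$. They are affine in $z$, so
$$g_j^l(z):=\hat r_j^l+e_j^l(z)+2\beta|e_j^l(z)|+2(|v^l(z)|-\beta)_+$$
is convex and piecewise linear. By linear programming, we look for a fractional strategy that equals one on the guessed heavy atoms, equals zero on the other heavy atoms, and satisfies
$$\sum_l\pi^lg_j^l(z)\le\sigma_j+5\Delta_s(\sigma_j)+6\theta_0\qquad\forall j.\tag{5}$$

**Proposition 5** *Every solution satisfies $S_j(z)\le\sigma_j+5\Delta_s(\sigma_j)+6\theta_0\le12\sigma_j$. With probability at least $7/8$, the program for the correct guess has $x^*$ as a solution.*

*Proof* By (3),
$$0\le g_j^l-r_j^l\le4\beta|e_j^l|+4(|v^l|-\beta)_+.$$
The left inequality gives the first claim.

Let $f$ take values in $[0,\Lambda]$, let $F=f(x^*)$, and let $\hat F$ be its sample estimate. For $u>0$, put $b=n\Lambda u/q$. Bernstein's inequality gives $|\hat F-F|\le\sqrt{2bF}+b$ with probability at least $1-2e^{-u}$. This implies $|\sqrt{\hat F}-\sqrt F|\le2\sqrt b$.

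Call type $l$ good if $(\hat N_j^l,\hat D^l)$ is close to $(N_j^l(x^*),D^l(x^*))$ for every $j$. Taking $u$ to be a suitable constant times $L$, and then $C$ large, each type is bad with probability at most $\theta_0/(8\Lambda)$. By Markov's inequality, with probability at least $7/8$ the bad types have total mass at most $\theta_0/\Lambda$. Since $|e_j^l|,|v^l|\le\Lambda$, they contribute at most $6\theta_0$ to $\sum_l\pi^l(g_j^l-r_j^l)$.

At $x^*$, a good type has $|v^l|\le\beta$, so $g_j^l-r_j^l\le6\beta|r_j^l-\hat r_j^l|$. If $\sigma_j<1/s$, the good types contribute at most $6\beta\sigma_j\le3\Delta_s(\sigma_j)$. Otherwise, (4) and concavity of the square root bound their contribution by $6\beta(2\beta\sqrt{\sigma_j}+\beta^2)\le5\Delta_s(\sigma_j)$. Hence $x^*$ satisfies (5). □

### 3.3 Rounding all tails at once

**Proposition 6** *A solution $z$ of the linear program can be rounded to a feasible grid point $x$ in time polynomial in the input size and $e^L$. With probability at least $7/8$, we have $S_j(x)\le S_j(z)+O(\Delta_s(\sigma_j)+\theta_0)$ for all $j$.*

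*Proof* Round the entries of $z$ down to multiples of $2^{-k_0}$. For each target, give the leftover mass to the smallest grid value in its support. This preserves feasibility. For a suitable $k_0=O(L)$, it changes each $S_j$ by at most $\theta_0$. We keep the name $z$, so now $S_j(z)\le13\sigma_j$.

The first order terms around $z$ are the following functions on atoms:
$$a_j=\sum_l\pi^l\frac{N_j^l}{D^l(z)},\qquad a'_j=\sum_l\pi^l\frac{r_j^l(z)\,D^l}{D^l(z)}.$$
They are nonnegative and nonincreasing in $j$, and $a_j(z)=a'_j(z)$. On an atom that is not heavy, $a_j\le\bar a_j\le\mu\sigma_j$ and $a'_j\le13\Lambda\sigma_j/n\le\mu\sigma_j$.

We encode these sequences by a short vector. Put $a_s=a'_s=0$. For each dyadic interval $[j_1,j_2)$ of indices, truncated at $s$, form the two numbers
$$(a_{j_1}-a_{j_2})/\sigma_{j_1},\qquad(a'_{j_1}-a'_{j_2})/\sigma_{j_1}.$$
Let $V(i,t)$ be the vector of these $O(s)$ numbers. On an atom that is not heavy, the entries for $a$ at one dyadic scale sum to at most $\sum_j(a_j-a_{j+1})/\sigma_j$. Each band contributes at most $2\mu$ to this sum, and the same holds for $a'$. Thus $\|V(i,t)\|_2\le\|V(i,t)\|_1\le\Gamma$ for some $\Gamma=O(\mu L^2)$. Since $[j,s)$ is a disjoint union of $O(L)$ dyadic intervals, each of $a_j$ and $a'_j$ is a combination of $O(L)$ entries of $V$, with coefficients in $[0,\sigma_j]$.

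We now round in stages $k=k_0,\dots,1$. At stage $k$, each target has a multiset of $2^k$ atoms, each of weight $2^{-k}$. Pair them within each target. To a pair $P=(o,o')$, assign the vector
$$\big(\tfrac12\mathbf e_P,\ \tfrac1{4\Gamma}(V(o)-V(o'))\big),$$
where $\mathbf e_P$ is a coordinate vector used only by this pair. Its norm is at most one, because a heavy atom is paired only with a copy of itself.

Apply Proposition 1. Keep $o$ if $\chi_P=1$ and $o'$ otherwise, and double the weights. The value of any function $f$ changes by
$$2^{-k}\sum_P\chi_P(f(o)-f(o')).$$
If the resource consumption would increase, reverse all signs. This keeps the strategy feasible and leaves the absolute value of every change unaffected.

Condition on the earlier stages, and let $C'$ be any prescribed constant. Proposition 1 gives each of the following bounds with failure probability at most $e^{-C'L}$.

- A given entry of $V$ changes by $O(2^{-k}\Gamma\sqrt L)$.
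- A given function $f$ with values in $[0,\Lambda]$ and current value $F$ changes by $O(\sqrt{2^{-k}\Lambda FL})$. This holds because $\sum_P(f(o)-f(o'))^2\le2^k\Lambda F$. Hence $\sqrt F$ changes by $O(\sqrt{2^{-k}\Lambda L})$.

Sum over the stages, and use a union bound and Markov's inequality. With probability at least $7/8$, the final point $x$ has two properties. First,
$$|a_j(x)-a'_j(x)|=O(\sigma_j\Gamma L^{3/2})=O(\sigma_j/s)\qquad\forall j.$$
Second, outside a set of types of mass at most $\theta_0/\Lambda$, all pairs $(N_j^l,D^l)$ at $x$ are close to those at $z$. Here we used $n\ge q$.

Now apply the identity in (3) with $\hat r=r_j^l(z)$ and $\hat D=D^l(z)$. With the sum taken over the nonexceptional types,
$$S_j(x)-S_j(z)\le O(\sigma_j/s)+\theta_0+\beta\sum_l\pi^l|r_j^l(x)-r_j^l(z)|.$$
If $\sigma_j\ge1/s$, the last term is $O(\sqrt{\sigma_j}/s)$ by (4). Otherwise, bound it by $\beta(S_j(x)-S_j(z))+2\beta S_j(z)$ and move the first part to the left. What remains is $O(\sigma_j/\sqrt s)$. Both cases give the claim. □

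*Proof of Proposition 3* Solve the linear program for every guess, and round one solution whenever it is feasible. Propositions 5 and 6 apply to the correct guess with probability at least $3/4$. The result follows because $\sigma_j\le S_j(x^*)+\theta_0$ and $\Delta_s$ is 1-Lipschitz. □

## 4 A matching lower bound

**Proposition 7** *There is a constant $c_0>0$ with the following property. Let $\lambda\ge1$, let $s\ge1/c_0$ be an integer, and let $\theta\in(0,1/4]$ be rational. From a GapCut instance with at most $c_0\Lambda s$ edges, one can build $O(s^2)$ $\lambda$-games with losses in $\{0,1\}$, $n+p=O(\Lambda s)$ and $m=n/2$, such that:*

1. *for a yes-instance, some strategy in some game has $\mathbb P(Y_x=1)\le\theta$;*
2. *for a no-instance, every strategy in every game has $\mathbb P(Y_x=1)\ge\theta+\Delta_s(\theta)$.*

*The time required is polynomial in $\Lambda$, $s$ and the input size.*

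Fix an integer $Z\ge\delta_0^{-1/2}$, an even integer $J\ge16Z^2/\delta_0$, and a rational
$$0<\eta\le\min\Big\{\frac{\delta_0}{160Z},\ \frac1{2d(J+2)}\Big\}.$$
These are absolute constants. Let $G$ be a power of two with $\Lambda/4\le G\le\Lambda-1$. Let $k$ be a power of two and $M\le k$ a power of four, both to be chosen later. Put
$$E=Gk,\qquad k'=k/M,\qquad\kappa=\sqrt M/k=1/\sqrt{kk'}.$$
We will obtain a loss probability of order $1/M$ and a relative gap of order $\kappa$.

### 4.1 From cuts to a bilinear form

Suppose the graph has at most $E$ edges and no isolated vertices. Fill at least half of $E$ slots with the edges of disjoint copies of it. Add isolated vertices to reach $2E$ vertices, and give each vertex $u$ a variable $y_u\in[-1,1]$.

Index the slots by $e=(g,\mu,\nu)\in[G]\times[M]\times[k']$, and call $g$ the group of $e$. Let $\varsigma\in\{\pm1\}^M$ range over a four-wise independent family of size $O(M^2)$ [2]. Each $\varsigma$ will give one game. Put $\ell_e=\varsigma_\mu(y_u-y_v)/2$ if slot $e$ holds the edge $uv$, and $\ell_e=0$ if it is empty.

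Rescale $\gamma$ by the fraction of filled slots. For a yes-instance, $\operatorname{avg}_e\ell_e^2\ge\gamma+\delta_0$ at some $\pm1$ assignment. For a no-instance, convexity gives $\operatorname{avg}_e\ell_e^2\le\gamma$ on the whole cube.

Let $H$ and $H'$ be $\pm1$ Hadamard matrices of orders $M$ and $k'$. Let $t_1,\dots,t_J$ be the midpoints of $J$ equal subintervals of $[-Z,Z]$. Introduce *test variables* $y_{e,j}\in[-1,1]$ for $j\in[J]$, and define
$$z_{g\mu\nu}=\frac1{\sqrt M}\sum_{\mu'}H_{\mu\mu'}\ell_{g\mu'\nu},\qquad\Psi=\operatorname{avg}_{e,j}\,y_{e,j}(z_e-t_j).$$

**Proposition 8** *Let $\Psi_0=(\gamma+Z^2)/(2Z)+Z/J$. For a no-instance, $\Psi\le\Psi_0$ for every $\varsigma$ and all values of the variables. For a yes-instance, $\Psi\ge\Psi_0+\delta_0/(4Z)$ for some $\varsigma$ and some $\pm1$ values.*

*Proof* The maximum over the test variables is attained at $\pm1$ values and equals $\operatorname{avg}_{e,j}|z_e-t_j|$. For each real $z$, the average $\operatorname{avg}_j|z-t_j|$ is within $Z/J$ of
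$$\frac1{2Z}\int_{-Z}^Z|z-t|\,dt=\frac{z^2+Z^2-(|z|-Z)_+^2}{2Z}.$$
Orthogonality gives $\operatorname{avg}z_e^2=\operatorname{avg}\ell_e^2$, which proves the first claim.

For the second, fix a good cut. Four-wise independence gives $\mathbb E_\varsigma z_e^4\le3$, so $\operatorname{avg}z_e^4\le3$ for some $\varsigma$. Since $(|z|-Z)_+\le z^2/(4Z)$, we get $\operatorname{avg}(|z_e|-Z)_+^2\le3\delta_0/16$. The maximum is therefore at least
$$\Psi_0+\frac{13\delta_0}{32Z}-\frac{2Z}J\ge\Psi_0+\frac{\delta_0}{4Z}.\qquad\square$$

### 4.2 Attacker types as fractions

Each vertex variable and each test variable receives two targets, so $n=2(J+2)E$. Write $\xi_i=1-x_i$. A variable with targets $i^+,i^-$ takes the value $y=\xi_{i^+}-\xi_{i^-}$, and we also put $y^\circ=\xi_{i^+}+\xi_{i^-}$.

With $m=n/2$, the resource constraint reads $X:=\frac1n\sum_i\xi_i\ge1/2$. Call a strategy *proper* if it is binary and covers exactly one target of each pair. Proper strategies have $X=1/2$ and realize every $\pm1$ assignment.

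Let $W=2M/\eta$. An *admissible fraction* is a function
$$f(\xi)=\frac{\frac1n\sum_iu_i\xi_i}{1+\frac1n\sum_iv_i\xi_i},\qquad0\le v_i\le G,\quad0\le u_i\le W(1+v_i).$$
To such a fraction we associate an attacker with rationality $\lambda$ and payoffs $R_i=\ln(1+v_i)/\lambda\in[0,1]$ and $P_i=0$. The loss at a patrolled target is zero. The loss at an unpatrolled target $i$ is one with probability $u_i/(W(1+v_i))$, and zero otherwise.

To make the losses deterministic, compare these probabilities with one common uniform threshold, and create a type for each outcome. Each fraction used below has $O(1)$ distinct probabilities, and so gives $O(1)$ types.

The probability that this attacker causes a loss is $\tilde f/W$, where
$$\tilde f(\xi)=\frac{\sum_iu_i\xi_i(1+v_i)^{\xi_i-1}}{\sum_i(1+v_i)^{\xi_i}}.$$
At binary points, $\tilde f=f$. Define
$$\psi(t)=t\big(1-(1+G)^{t-1}\big),\qquad\Xi=\frac1n\sum_i\psi(\xi_i)\in[0,1].$$
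The denominator of $\tilde f$ lies between $n$ and $n+\sum_iv_i\xi_i$. Therefore
$$\tilde f\ge f-\frac1n\sum_iu_i\psi(\xi_i).\tag{6}$$

The following attackers compensate for the last term. Split the pairs of targets into two halves, and each half into $G$ equal parts. Let $I_r$ be the set of targets in half $r$, and $I_{r,g}$ the set in its part $g$. With $X_r=\frac1n\sum_{i\in I_r}\xi_i$, define
$$\Pi=\sum_{r=1}^2\operatorname{avg}_g\frac{X_{3-r}}{1+\frac Gn\sum_{i\in I_{r,g}}\xi_i}.$$
These fractions are admissible for any $W\ge1$. A tilde on a combination of fractions applies to each of them.

**Proposition 9** *Every feasible strategy has $\tilde\Pi\ge2/5+\Xi/72$. Every proper strategy has $\tilde\Pi=2/5$.*

*Proof* At a proper strategy, each fraction equals $(1/4)/(5/4)$.

For the inequality, put $Q=1+G\ge2$. For $0<t<1$,
$$1+Gt-Q^t=t(Q-Q^t)-(1-t)(Q^t-1).$$
The ratio of the second term to the first is the mean of $Q^{-u}$ on $[0,t]$, divided by the mean of $Q^u$ on $[0,1-t]$. On $[0,1]$ we have $Q^{-u}\le1-u/2$ and $Q^u\ge1+2u/3$. The ratio is thus at most $(1-t/4)/(1+(1-t)/3)=3/4$. It follows that $1+Gt-Q^t\ge G\psi(t)/4$.

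Let $\Gamma_r=\frac1{nG}\sum_{i\in I_r}(1+G\xi_i-Q^{\xi_i})\ge0$, so that $\Gamma_1+\Gamma_2\ge\Xi/4$. Jensen's inequality and $X_r\le1/2$ give
$$\tilde\Pi\ge\sum_r\frac{X_{3-r}}{1+X_r-\Gamma_r}\ge\phi+\frac\Xi9\min\{X_1,X_2\},\qquad\phi:=\frac{X_1}{1+X_2}+\frac{X_2}{1+X_1}.$$
The function $\phi$ increases in each variable on $[0,1/2]^2$. On the line $X_1+X_2=1/2$, it equals $15/(6+4X_1X_2)-2$. Hence $\phi\ge2/5$, which settles the case $\min_rX_r\ge1/8$. In the other case, $\phi\ge14/33>2/5+1/72$. □

### 4.3 Encoding the bilinear form

For $e=(g,\mu,\nu)$, put $\bar y_e=\operatorname{avg}_jy_{e,j}$ and
$$U_e=\frac1k\sum_{\mu',\nu'}H_{\mu\mu'}H'_{\nu\nu'}\ell_{g\mu'\nu'}=\kappa\sum_{\nu'}H'_{\nu\nu'}z_{g\mu\nu'},\qquad V_e=\frac1{k'}\sum_{\nu'}H'_{\nu\nu'}\bar y_{g\mu\nu'}.$$
Orthogonality of $H'$ gives
$$\operatorname{avg}U_e^2\le\frac1k,\qquad\operatorname{avg}V_e^2\le\frac1{k'},\qquad\operatorname{avg}U_eV_e=\kappa\operatorname{avg}z_e\bar y_e.\tag{7}$$

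We will place $U_e$ in a denominator and $V_e$ in a numerator. To make their coefficients nonnegative, define
$$U_g^\circ=\frac1k\sum_{uv\text{ in group }g}\frac{y_u^\circ+y_v^\circ}2,\qquad V_{g\mu}^\circ=\operatorname{avg}_{\nu,j}y^\circ_{g\mu\nu,j},\qquad V_g^\circ=\operatorname{avg}_\mu V_{g\mu}^\circ.$$
All three lie in $[0,2]$. With $D_g=1+\eta U_g^\circ+\eta V_g^\circ$, let
$$f_e^\pm=\frac{V_{g\mu}^\circ\pm V_e}{D_g\pm\eta U_e},\qquad f_g=\frac{2X/\eta+U_g^\circ}{D_g},\qquad f_0=2X+\eta\kappa\operatorname{avg}_{e,j}t_jy_{e,j},$$
and set $\Phi=\operatorname{avg}_{e,\pm}f_e^\pm+\operatorname{avg}_gf_g+f_0$.

**Proposition 10** *These fractions are admissible. With $C_1=8+2/\eta+d(J+2)$, every feasible strategy satisfies*
$$\tilde\Phi\ge1+1/\eta-\eta\kappa(\Psi+10\eta)-C_1\Xi,$$
*and every proper strategy satisfies $\tilde\Phi\le1+1/\eta-\eta\kappa(\Psi-10\eta)$.*

*Proof* The forms $U_g^\circ\pm U_e$ and $V_{g\mu}^\circ\pm V_e$ have nonnegative coefficients in $\xi$. In the denominators of group $g$, a vertex target has $v_i\le\eta nd/k\le G$. A test target of that group has $v_i=\eta n/(kJ)\le G$, and the other test targets have $v_i=0$.

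In $f_e^\pm$, a nonzero $u_i$ belongs to a test target of group $g$ and equals $2n/(k'J)=Wv_i$. In $f_g$, we have $u_i\le(2+v_i)/\eta$. In $f_0$, we have $|u_i-2|\le4\eta Z\le2$. All the fractions are therefore admissible.

Averaging over the sign gives
$$\frac{f_e^++f_e^-}2=\frac{V_{g\mu}^\circ D_g-\eta U_eV_e}{D_g^2-\eta^2U_e^2}.$$
Since $D_g\pm\eta U_e\ge1$, this denominator lies in $[1,(1+4\eta)^2]$. The expression thus differs from $V_{g\mu}^\circ/D_g-\eta U_eV_e$ by at most $2\eta^2U_e^2+8\eta^2|U_eV_e|$. By (7), the Cauchy–Schwarz inequality and $1/k\le\kappa$, the average difference is at most $10\eta^2\kappa$. Next,
$$\frac{V_g^\circ}{D_g}+f_g=\frac1\eta+\frac{2X-1}{\eta D_g}.$$
Adding $f_0$ and using (7) again, we find that $\Phi$ is within $10\eta^2\kappa$ of
$$1+\frac1\eta-\eta\kappa\Psi+(2X-1)\Big(1+\operatorname{avg}_g\frac1{\eta D_g}\Big).$$
The last term is nonnegative, and it vanishes at proper strategies.

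Finally, fix a target. Its average coefficient $u_i$ in the three parts of $\Phi$ is at most $4$, $2/\eta+d(J+2)$ and $4$, respectively. So (6) gives $\tilde\Phi\ge\Phi-C_1\Xi$. At proper strategies, $\tilde\Phi=\Phi$. □

*Proof of Proposition 7* Give the attackers probabilities proportional to their coefficients in $\Phi+72C_1\Pi$. These coefficients sum to $C_2=3+144C_1$. Thus $\mathbb P(Y_x=1)=F/(C_2W)$, where $F=\tilde\Phi+72C_1\tilde\Pi$. Put
$$F_0=1+\frac1\eta+\frac{144C_1}5-\eta\kappa\Big(\Psi_0+\frac{\delta_0}{4Z}-10\eta\Big)\in[1,C_2].$$
By Propositions 8–10, a yes-instance has a proper strategy with $F\le F_0$ in one of the games. For a no-instance the terms in $\Xi$ cancel, and $F\ge F_0+\eta\kappa\delta_0/(8Z)$ always. The threshold probability $\theta_1=F_0/(C_2W)$ lies in $[c_1/M,1/4]$, where $c_1=\eta/(2C_2)$. The gap above it is $\Omega(\kappa\theta_1)$.

Choose $M$ to be the largest power of four not exceeding $\min\{k,\max\{1,c_1/\theta\}\}$. We now move the threshold to $\theta$.

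If $\theta\le\theta_1$, mix in a type that causes no loss. If $\theta>\theta_1$, then $M=1$ and $\theta_1\ge c_1$. In this case, mix in the attacker of the fraction $WX$. Its loss probability is $X\ge1/2$, with equality at proper strategies. Since $\theta\le1/4$, the original types keep at least half of the mass.

In both cases the gap is $\Omega(\kappa\theta)$, which is $\Omega(\Delta_k(\theta))$ by the choice of $M$. Let $k$ be the largest power of two not exceeding $c_2s$. Since $\Delta_k\ge\Delta_s/\sqrt{c_2}$, a small constant $c_2$ makes the gap at least $2\Delta_s(\theta)$. We also have $E=\Theta(\Lambda s)$ and $n+p=O(E)$.

It remains to make the rewards $R_i$ rational. Round them down so that every loss probability changes by a factor within $1\pm1/(6s)$. Then give mass $1/(6s)$ to a type that causes no loss. The yes bound is still at most $\theta$. The no bound is at least $(\theta+2\Delta_s(\theta))(1-1/(3s))\ge\theta+\Delta_s(\theta)$. □

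*Remark 1* The model in [8] requires nonzero payoffs. We can obtain them by moving every payoff by at most $\zeta$, keeping each range at most one. This changes the losses by $O(\zeta)$ and the probabilities by a factor $1+O(\lambda\zeta)$. For an inverse polynomial $\zeta$, all the lower bounds below persist.

## 5 Consequences for risk measures

Let $T=e^\lambda\varepsilon^{-c}$, with $\varepsilon\in(0,1/2]$. We say that a risk measure, which may depend on $\varepsilon$, has *exponent $c$* if both of the following hold for every $\delta>0$.

1. A randomized algorithm finds an $\varepsilon$-optimal strategy of any $\lambda$-game, with probability at least $3/4$, in time $2^{O(T^{1+\delta})}$ times a polynomial in the input size.
2. Under rSH, no algorithm does so in time $2^{O(T^{1-\delta})}$ times a polynomial, even for any single fixed $\lambda\ge1$.

For upper bounds we use Proposition 3 as follows. Let $Y'$ be $Y_{x^*}$ rounded up to a multiple of $1/s$, and let $S(t)=\mathbb P(Y'>t)$. Then $\rho(Y')\le\rho(Y_{x^*})+1/s$, and with probability at least $3/4$ the list contains an $x$ with
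$$\mathbb P(Y_x>t)\le S(t)+\Delta_s(S(t))+\theta_0\qquad\forall t\in[0,1).\tag{8}$$
We evaluate $\rho$ within $1/s$ on the list and return the best strategy.

For lower bounds, note that $\rho(Y_x)=h(\mathbb P(Y_x=1))$ in the games of Proposition 7. Suppose that
$$\varepsilon<h\big(\theta+\Delta_s(\theta)/2\big)-h(\theta).\tag{9}$$
For a yes-instance, an $\varepsilon$-optimal strategy of one of the games then has loss probability below $\theta+\Delta_s(\theta)/2$. Computing the loss probabilities of the returned strategies therefore decides GapCut. This test never accepts a no-instance, so we may try several values of $\theta$.

### 5.1 Coherent risk measures

**Proposition 11** *Let $\rho$ be law-invariant and coherent, with $h(\theta)=O(\theta^{a'})$ for some $a'>0$. Define*
$$\omega(s)=\max_{1/s\le\theta\le1}\frac{h(\theta)}{s\sqrt\theta}.$$
*In $\lambda$-games, error $O(\omega(s))$ can be reached with probability at least $3/4$ in time $\exp(O(\Lambda s(\lambda+\ln s)^6))$ times a polynomial. Conversely, there is a constant $c_\rho>0$ such that, for $s\ge1/c_0$, GapCut on at most $c_0\Lambda s$ edges reduces to $s^{O(1)}$ problems of error $c_\rho\omega(s)/\ln s$ on $\lambda$-games of size $(\Lambda s)^{O(1)}$.*

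*Proof* Since $h$ is nondecreasing, $\omega(s)=\sup_{0<\theta\le1}h(\theta)\Delta_s(\theta)/\theta\ge1/s$. Choose $\theta_0=s^{-O(1)}$ with $h(\theta_0)\le1/(8s)$. For $\varphi\in\mathcal F$, concavity gives
$$\varphi(\theta+\Delta_s(\theta)+\theta_0)\le\varphi(\theta)+\omega(s)+h(\theta_0).$$
Together with (2) and (8), this proves the upper bound.

Now let $\theta^*$ attain $\omega(s)$. Let $r$ be a power of $1/2$ between $1/(4s\sqrt{\theta^*})$ and $1/(2s\sqrt{\theta^*})$. Then $r\theta\le\Delta_s(\theta)/2$ for all $\theta\le\theta^*$. Also, since $h(\theta^*)\ge1/s$,
$$h(\theta^*/4)-h(\theta_0)\ge h(\theta^*)/4-1/(8s)\ge h(\theta^*)/8.$$
The sequence $\theta_0(1+r)^i$ passes $\theta^*/4$ after $O(r^{-1}\ln s)$ steps. One of these steps starts at some $\theta\le1/4$ and increases $h$ by $\Omega(rh(\theta^*)/\ln s)=\Omega(\omega(s)/\ln s)$. This $\theta$ satisfies (9). There are $s^{O(1)}$ candidates for $(r,i)$, and we try them all. □

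Our main result follows.

**Proposition 12** *A law-invariant coherent risk measure of index $a>0$ has exponent*
$$c=\max\Big\{1,\frac2{1+2a}\Big\}.$$
*Under rSH, time $2^{O(e^{(1-\delta)\lambda})}$ times a polynomial is also impossible, for every $\delta>0$ and every sufficiently small fixed $\varepsilon$.*

*Proof* We have $\omega(s)=s^{-\min\{1,\,a+1/2\}+o(1)}=s^{-1/c+o(1)}$. The upper bound follows from Proposition 11, with $s$ a large constant times $\varepsilon^{-c(1+\delta/2)}$.

Consider a GapCut instance with $E$ edges. For fixed $\lambda$, take $s=\Theta(E)$. The error required by Proposition 11 is $E^{-1/c+o(1)}$, so $T=E^{1+o(1)}$. For fixed $\varepsilon$, take $s$ constant and $\lambda=\ln E+O(1)$. In either case, the excluded running time contradicts Proposition 2. □

The coherent measure $\mathbb EY+\|(Y-\mathbb EY)_+\|_q$, with $1\le q<\infty$, has index $1/q$. The mean and CVaR at a fixed level have index one. This gives the first four rows of Table 1.

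### 5.2 Entropic risk, CVaR and VaR

The entropic risk is $\alpha\ln\mathbb Ee^{Y/\alpha}$. CVaR at tail level $\tau$ is (2) with the single function $\min\{1,\theta/\tau\}$. VaR at tail level $\tau$ is $\inf\{t:\mathbb P(Y>t)\le\tau\}$.

**Proposition 13** *Fix $b>0$.*

1. *CVaR with $\tau=\varepsilon^b$ has exponent $\min\{1+b/2,2\}$.*
2. *The entropic risk has exponent $1$ for fixed $\alpha>0$, and exponent $\min\{1+b/2,2\}$ when $e^{-1/\alpha}=\varepsilon^b$.*
3. *Fix a rational $\tau\in(0,1/4]$ and $\varepsilon<1$. Unless P = NP, no deterministic polynomial time algorithm finds an $\varepsilon$-optimal strategy for VaR, even when $\lambda=1$.*

*Proof* Put $\vartheta=\Delta_s(\tau)/\tau=\min\{1/(s\sqrt\tau),1/\sqrt s\}\ge1/s$, and take $\theta_0=\tau/s$. For the first two lower bounds, choose a rational $\theta\in[\tau/8,\tau/4]$, so that $\Delta_s(\theta)\ge\tau\vartheta/8$.

For CVaR we have $\omega(s)=\vartheta$, and the argument of Proposition 11 gives error $O(\vartheta)$. The right side of (9) is at least $\vartheta/16$. When $\tau=\varepsilon^b$, the equation $\vartheta=\varepsilon$ has the solution $s=\varepsilon^{-\min\{1+b/2,2\}}$, and $L=O(\lambda+\ln(1/\varepsilon))$. This proves the first claim.

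For the entropic risk, put $\tau=e^{-1/\alpha}$ and
$$Q=\mathbb Ee^{Y'/\alpha}=1+\frac1\alpha\int_0^1e^{t/\alpha}S(t)\,dt\ge1.$$
By (8) and $\ln(1+u)\le u$,
$$\rho(Y_x)-\rho(Y')\le\frac1Q\int_0^1e^{t/\alpha}\Delta_s(S(t))\,dt+\frac{\alpha\theta_0}\tau.$$
The bound $\Delta_s(S)\le S/\sqrt s$ makes the first term at most $\alpha/\sqrt s$. The bound $\Delta_s(S)\le\sqrt S/s$, with Markov's inequality $S(t)\le Qe^{-t/\alpha}$, makes it at most $2\alpha/(s\sqrt\tau)$. The total error is therefore $O(1/s+\alpha\vartheta)$.

Conversely, $h'\ge2\alpha(1-\tau)/(3\tau)$ on $[0,\tau/2]$. So the right side of (9) is $\Omega(\alpha(1-\tau)\vartheta)$. For fixed $\alpha$, both bounds are $\Theta(1/s)$. For $\tau=\varepsilon^b$, they differ from those for CVaR by a factor $O(\ln(1/\varepsilon))$. This proves the second claim.

For VaR, apply Proposition 7 with $\theta=\tau$. The least optimal value over the games is zero for a yes-instance and one for a no-instance. □

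### 5.3 Formulations and operational constraints

A mixed integer linear program can be solved by enumerating its binary variables. Our lower bounds therefore apply to every such formulation that is built, and decoded into an $\varepsilon$-optimal strategy, in time polynomial in the input size and $1/\varepsilon$. For the expected loss or a fixed entropic risk, and fixed $\lambda$, the hard games have $n+p=O(1/\varepsilon)$. Under rSH, no such formulation can always use $(n+p)^{1-\delta}\log^{O(1)}(1/\varepsilon)$ binary variables. In this sense, the factor $n+p$ in MINR and CELL is essentially optimal.

Those formulations also accept general linear constraints, such as a ban on patrolling two targets together. Our lower bounds hold in that larger model as well. The next result shows why our algorithm is restricted to the resource constraint.

**Proposition 14** *Suppose constraints of the form $x_i+x_{i'}\le1$ are allowed. For some constant $\varepsilon>0$, finding an $\varepsilon$-optimal strategy for the expected loss is NP-hard, even when $\lambda=1$ and $p=3$.*

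*Proof* Take a bounded degree graph with an even number $n/2$ of vertices. Give each vertex $u$ two targets $u^+,u^-$, and impose $x_{u^+}+x_{v^+}\le1$ for each edge $uv$. Use Section 4.2 with $G=W=1$ and the combination $\frac1n\sum_u\xi_{u^+}+288\Pi$. It has three types. Its expected loss is $F/577$, where $F=\frac1n\sum_u\xi_{u^+}+288\tilde\Pi$.

For a feasible strategy, the set $I=\{u:\xi_{u^+}<1/2\}$ is independent. For $t\ge1/2$, we have $\psi(t)\ge t(1-t)/2\ge(1-t)/4$. Proposition 9 then gives
$$F\ge\Big(\frac12-\frac{|I|}n-4\Xi\Big)+\Big(\frac{576}5+4\Xi\Big).$$
Every independent set $I$ attains this value at a proper strategy. An $\varepsilon$-optimal strategy thus yields an independent set within $577\varepsilon n$ of the maximum. For a small constant $\varepsilon$, finding such a set is NP-hard [10,16]. □

## 6 Conclusions

We gave an algorithm and a reduction that meet at the same error $\Delta_s(\theta)$ on tail probabilities, for games with many QR attackers and a resource constraint. Under rSH, they determine the exponent of every efficiently computable, law-invariant coherent risk measure of positive index. That exponent equals the risk neutral one down to index $1/2$, and then rises towards two. The entropic risk and CVaR cover the same range as their parameters become more conservative.

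The algorithm serves to locate this boundary, and we do not propose it as a practical replacement for MINR. Our bounds also leave lower order factors in the exponent undetermined. Finally, they do not match for risk measures of index zero, which can react to events of superpolynomially small probability. The complexity of that case remains open.

## References

1. Ailon, N., Chazelle, B.: The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM Journal on Computing **39**(1), 302–322 (2009)
2. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. Journal of Algorithms **7**(4), 567–583 (1986)
3. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. Journal of Computer and System Sciences **58**(1), 193–210 (1999)
4. Bansal, N., Dadush, D., Garg, S., Lovett, S.: The Gram–Schmidt walk: a cure for the Banaszczyk blues. Theory of Computing **15**(21), 1–27 (2019)
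5. Bose, A., Sinha, A., Mai, T.: Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624 (2022)
6. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory of Computing **13**(15), 1–24 (2017)
7. Chicoisne, R., Ordóñez, F.: Risk averse Stackelberg security games with quantal response. In: GameSec 2016, LNCS 9996, pp. 83–100 (2016)
8. Chicoisne, R., Ordóñez, F.: Algorithms for Stackelberg security games. Manuscript
9. Désir, A., Goyal, V., Zhang, J.: Capacitated assortment optimization: hardness and approximation. Operations Research **70**(2), 893–904 (2022)
10. Dinur, I.: The PCP theorem by gap amplification. Journal of the ACM **54**(3), article 12 (2007)
11. Jouini, E., Schachermayer, W., Touzi, N.: Law invariant risk measures have the Fatou property. Advances in Mathematical Economics **9**, 49–71 (2006)
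12. Kusuoka, S.: On law invariant coherent risk measures. Advances in Mathematical Economics **3**, 83–95 (2001)
13. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European Journal of Combinatorics **7**(2), 151–160 (1986)
14. McKelvey, R., Palfrey, T.: Quantal response equilibria for normal form games. Games and Economic Behavior **10**(1), 6–38 (1995)
15. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
16. Papadimitriou, C., Yannakakis, M.: Optimization, approximation, and complexity classes. Journal of Computer and System Sciences **43**(3), 425–440 (1991)
17. Pham, H.G., Mai, T.: Constrained pricing under finite mixtures of logit. arXiv:2602.08119 (2026)
18. Sinha, A.: Stackelberg games with convex risk measures. arXiv:2611.28974 (2026)
19. Stearns, R.E., Hunt, H.B.: Power indices and easier hard problems. Mathematical Systems Theory **23**, 209–225 (1990)
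20. Yang, R., Ordóñez, F., Tambe, M.: Computing optimal strategy against quantal response in security games. In: Proceedings of the 11th AAMAS, pp. 847–854 (2012)
21. Zhang, W.: Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: minimax regret and adaptation. arXiv:2612.04752 (2026)
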